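# Fixed-time Control by Continuous Feedback under Safety and Input Constraints: A Sharp Factor 2n for Driftless Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much time can be lost when a continuous feedback must make every safe state visit a goal set. The systems are driftless, with state dimension $n\ge3$, independent bracket-generating input fields, and symmetric convex input bounds. The safe set is smooth, compact and connected. The goal is any nonempty open subset of its interior, which trajectories must enter but need not remain in. First, suppose that some continuous feedback points strictly inward on the boundary of the safe set and has no equilibrium outside the goal, as always happens under full actuation. It is shown that every deadline greater than $2nT^*$ is then met from all safe states by a smooth time-invariant feedback, where $T^*$ is the worst-case open-loop minimum time. Then, for polytopic input bounds, the fixed-time Quadratic Program (QP) of Garg, Arabi and Panagou is shown to meet the same deadlines, with a suitable Lyapunov function and slack weight. Two case studies, an $n$-joint arm and rigid-body attitude kinematics, attain the factor $2n$ exactly.

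## 1 Introduction

Many tasks require a system with limited actuation to visit a region before a deadline without leaving a safe set. QPs built from control Lyapunov and barrier functions [1] are a standard tool for such tasks. Garg, Arabi and Panagou [2] propose a QP with slack variables that is feasible under input constraints, and study the continuity of its solution. Their guarantee of a user-defined deadline assumes that one optimal slack is nonpositive throughout the safe set. This leaves a basic question open: which deadlines can a continuous controller meet from *all* safe states?

Classical results are discouraging. Nonholonomic constraints prevent continuous static stabilization [3]. Rotational coordinates and obstacles prevent global stabilization [4, 5], and QP controllers can create undesired equilibria [6]. The known remedies give up time invariance [7], continuity [8], or some initial states [5, 9]. In particular, the nearly time-optimal feedback in [8] is discontinuous.

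These obstructions concern stabilization. The fixed-time domain of attraction of [2, Definition 1] only asks that trajectories visit the goal in time. In this paper, we study that requirement for bracket-generating driftless systems with $n\ge3$, symmetric input bounds, and a smooth compact connected safe set. The contributions are as follows.

- Among continuous feedbacks that point strictly into the safe set, unavoidable equilibria outside the goal are the only obstruction to a finite deadline. When they can be avoided, smooth static feedback meets every deadline above $2nT^*$. The factor does not depend on the obstacles, the size of the goal, or the degree of nonholonomy (Theorem 1).
- For polytopic input bounds and every such deadline, there is a smooth Lyapunov function for which the QP of [2], suitably weighted, has negative convergence slack everywhere outside the goal (Theorem 2).
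- The factor $2n$ is optimal. In the extremal examples, neither a clock nor memory improves it, as long as trajectories depend continuously on the initial state (Theorems 3 and 4).

To our knowledge, no earlier result bounds the best continuous-feedback deadline by a dimensional multiple of the minimum time. Converse Lyapunov-barrier theorems such as [10] start from a system that already meets its specification. The deadline certificates in [11] are relative to a given barrier function, and that paper leaves their gap to optimal control open. The results in [12, 13] give topological necessary conditions for safety, and those in [14, 15] count the continuous pieces needed by length-optimal planners. A factor $2n$ also appears in Rotman's bound for the shortest geodesic loop [16], which is not used here.

The proof borrows several ideas: nonsingular trajectories from Coron [7, 17], finite systems of local cross-sections from Bowen and Walters [18], flow modifications that undo themselves from Wilson [19], and general position of boundaries along orbits, as in Lindenstrauss [20].

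**Organization:** Section 2 states the problem, and Section 3 collects preliminaries. Section 4 constructs routes to the goal. Section 5 proves the main results, Section 6 proves sharpness, and Section 7 concludes. Two technical proofs are given in the appendices.

## 2 Problem Formulation

Throughout, smooth means $C^\infty$, and $L_gV$ is the row of derivatives of $V$ along the columns of $g$. Let $M$ be a smooth $n$-manifold, for example $\mathbb R^n$. Consider

$$\dot x=g(x)u=\sum_{i=1}^m u_ig_i(x),\qquad u\in\mathcal U, \tag{1}$$

with safe set $S=\{x\mid h_S(x)\le0\}$ and goal set $G$.

**Assumption 1.**

1. $n\ge3$. The fields $g_i$ are smooth and pointwise linearly independent, and together with their iterated Lie brackets they span every tangent space. In particular, $m\ge2$.
2. $\mathcal U\subset\mathbb R^m$ is compact, convex and symmetric about $0$, with nonempty interior.
3. $h_S$ is smooth with regular value $0$, and $S$ is compact and connected. The boundary $\partial S$ may be empty. The set $G\subset\operatorname{int}S$ is open and nonempty.

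For $x\in\operatorname{int}S$, let $T^*(x)$ be the infimum of the times in which an open-loop input steers $x$ to $G$ within $\operatorname{int}S$. Set
$$T^*=\sup_{x\in\operatorname{int}S}T^*(x).$$

**Definition 1.** A feedback $k:S\to\mathcal U$ is *admissible* if it is continuous and $L_gh_S\,k<0$ on $\partial S$. It *meets the deadline* $T$ if every solution of $\dot x=g(x)k(x)$ starting in $S$ belongs to $G$ at some time in $[0,T]$. The infimum of the deadlines met by admissible feedbacks is denoted by $T_c$, with $\inf\emptyset=\infty$.

Under an admissible feedback, all solutions lie in $\operatorname{int}S$ for $t>0$. Uniqueness of solutions is not assumed.

**Problem 1.** Determine when $T_c$ is finite and how large $T_c/T^*$ can be. Find a QP that meets any deadline $T_{ud}>T_c$.

## 3 Preliminaries

### 3.1 Admissible feedback

**Lemma 1.** *If an admissible feedback meets the deadline $T$, then so does a smooth admissible feedback with values in $\operatorname{int}\mathcal U$. Moreover, $T^*\le T_c$, and $T^*<\infty$ whenever an admissible feedback exists.*

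*Proof.* Approximate $k$ uniformly by smooth admissible feedbacks with values in $\operatorname{int}\mathcal U$. Suppose each has a solution remaining in the compact set $S\setminus G$ on $[0,T]$. The Arzelà–Ascoli theorem then gives such a solution for $k$, a contradiction.

The inequality $T^*\le T_c$ is immediate. By the Chow–Rashevskii theorem, $T^*(\cdot)$ is finite and continuous on $\operatorname{int}S$. An admissible feedback takes $S$ into a compact subset of $\operatorname{int}S$ in unit time, so $T^*<\infty$. ∎

The following condition is clearly necessary for $T_c<\infty$.

**Assumption 2.** Some admissible feedback has no zero in $S\setminus G$.

**Lemma 2.** *Assumption 2 holds in each of the following cases:*

1. *$\partial S=\emptyset$.*
2. *There is a smooth map $\pi$ into an $m$-manifold such that $D\pi\,g$ is invertible, $S=\pi^{-1}(S')$ and $G=\pi^{-1}(G')$. Here $S'$ is a compact connected smooth domain, and $G'\subset\operatorname{int}S'$ is open and nonempty.*

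*Proof.* In case 1, use a nonzero constant input. In case 2, choose an inward-pointing field on $S'$ with finitely many zeros. Since $m\ge2$, a diffeomorphism compactly supported in $\operatorname{int}S'$ moves these zeros into $G'$. Lift the resulting field through $(D\pi\,g)^{-1}$ and scale it down. ∎

Case 2 includes all fully actuated systems, with $\pi$ the identity. It also includes teams of reversible unicycles whose constraints are expressed through their look-ahead points.

### 3.2 Nonsingular paths

Let $|u|_{\mathcal U}$ be the norm with unit ball $\mathcal U$. A *path* is a solution of $\dot x=g(x)u(t)$ on a compact interval, with a smooth control that is not required to lie in $\mathcal U$. Paths lie in $\operatorname{int}S$, except that they may start on $\partial S$ in a strictly inward direction. The *length* of a path is $\int|u|_{\mathcal U}\,dt$. By reparametrization and smoothing, $T^*(x)$ is the infimum of the lengths of paths from $x$ to $G$.

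A *perturbation* of a path is a change of its control that is small in the uniform norm. A smooth vector field is *horizontal* if it has the form $X=g\,u_X$. A path is *nonsingular* if the linearization of (1) along it is controllable. By the implicit function theorem, a perturbation supported in a nonsingular subarc can correct any small displacement of the state.

**Lemma 3** ([21, Section 5.2]; [22, Proposition 7.1 and its proof]). *For every $x$ and $u\ne0$, there is a horizontal field $Y$ near $x$, with $Y(x)$ arbitrarily close to $g(x)u$, such that the vectors $\operatorname{ad}_Y^jg_i(x)$, $j\ge0$, $1\le i\le m$, span $T_xM$.*

This is the density of ample geodesics at each point, with $Y$ a horizontal extension of the velocity; see also [17]. We call such a field *ample*. The spanning condition persists near $x$, so every arc of $Y$ near $x$ is nonsingular.

Say that a set has dimension at most $d$ if it is covered by countably many smooth images of manifolds of dimension at most $d$.

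**Lemma 4.** *Consider finitely many paths with nowhere-zero controls, a number $\tau>0$, and a set $\mathcal Z\subset M^j$ of dimension less than $j(n-1)$. There are arbitrarily small perturbations $\gamma_i$ of the paths, unchanged near time $0$, such that:*

1. *$(\gamma_{i_1}(t_1),\dots,\gamma_{i_j}(t_j))\notin\mathcal Z$ whenever all the times are at least $\tau$, and times on the same path differ by at least $\tau$;*
2. *$\gamma_i(t)\ne\gamma_{i'}(t')$ whenever $t\ge\tau$ and either $i\ne i'$ or $t'\le t-\tau$.*

*Proof.* Partition the time intervals into pieces of duration at most $\tau/3$. Make each piece nonsingular by briefly following an ample field with nearly the same control. On each piece, introduce $n$ control parameters, supported in its interior, that move its endpoint in all directions.

Every interval $[t-\tau,t]$ contains a whole piece. Hence, for small parameter values, the evaluation in item 1 is a submersion in the parameters: its differential contains a block triangular submatrix with invertible diagonal blocks. Since $j+\dim\mathcal Z<jn$, Sard's theorem gives item 1 for almost all small parameters.

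In item 2, the first point can be moved in all directions while the second stays fixed. There are two time variables, and the diagonal has codimension $n>2$, so the same argument applies. ∎

Taking $\tau$ small in item 2 makes paths with distinct initial points embedded and pairwise disjoint.

## 4 Routes to the goal under input constraints

### 4.1 Motivating example

Consider $\dot\theta=u$ on the circle, with $|u|\le1$ and $G=(-a,a)$. Then $T^*=\pi-a$. A continuous feedback with a finite deadline has constant sign outside $G$. Some states must therefore go the long way around, and $T_c=2T^*$.

In higher dimensions, we place hypersurfaces across the orbits of a safe vector field. Each is a union of nearly optimal paths to $G$. An orbit that meets one is made to run along such a path and come back. Continuity forces incomplete round trips near the edges of the hypersurfaces, each costing up to about $2T^*$.

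Orbits locally form an $(n-1)$-dimensional family, so in general position each meets at most $n-1$ edges. An initial return trip and a final outward trip bring the total to
$$T^*+2(n-1)T^*+T^*=2nT^*.$$
The main difficulty is to make the hypersurfaces disjoint while respecting the nonholonomic constraints.

### 4.2 Transverse paths

Let Assumptions 1 and 2 hold, and fix $\varepsilon>0$. Smoothing the feedback in Assumption 2 gives a strictly inward field $X_0=g\,u_0$ whose zeros form a compact subset of $G$. Choose a compact neighborhood $K$ of $S\setminus G$ in $S$, and a compact neighborhood $K'$ of $K$ in $S$, both free of these zeros.

A path $\gamma$ with control $u$ is *transverse* to $X=g\,u_X$ if $u_X(\gamma(t))$ and $u(t)$ are always linearly independent. When $m=2$, we also require $\det[u_X,u]>0$.

**Lemma 5.** *There is a horizontal field $X$, with the same zeros as $X_0$ and equal to $X_0$ near $\partial S$, such that every $x\in K'\cap\operatorname{int}S$ is joined to $G$ by a transverse path of length less than $T^*+\varepsilon$.*

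See Appendix A for the proof.

### 4.3 Ribbons

Fix this field $X$. A *segment* is an orbit of $X$ on $[0,\Delta]$ starting in $K$. Choose $\Delta>0$ so small that segments are injective, lie in the interior of $K'$ relative to $S$, and satisfy $\Delta\max_S|u_X|_{\mathcal U}<\varepsilon$.

**Definition 2.** A *ribbon* is a smooth embedding $\Psi:[0,1]\times\overline O\to\operatorname{int}S$, with $O\subset\mathbb R^{n-2}$ bounded and open, that is nowhere tangent to $X$ and whose *leaves* $\Psi(\cdot,p)$ are paths ending in $G$.

**Lemma 6.** *There are finitely many pairwise disjoint ribbons, with leaves of length at most $L:=T^*+3\varepsilon$, such that every segment meets*
$$\Sigma=\bigcup_i\Psi_i\big((0,1)\times O_i\big)$$
*at some time in $(0,\Delta)$.*

See Appendix B for the proof.

## 5 Main results

### 5.1 Safety and fixed-time arrival

**Theorem 1.** *Under Assumption 1, $T_c$ is finite if and only if Assumption 2 holds. In that case,*
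$$T^*\le T_c\le2n\,T^*,$$
*and every deadline greater than $2nT^*$ is met by a smooth admissible feedback.*

*Proof.* By Lemma 1, it remains to prove the upper bound under Assumption 2. Take $X$ and $\Sigma$ from Section 4.

*Step 1: edges in general position.* By transversality and compactness of $K$, some compact set $\Sigma_0\subset\Sigma$ meets every segment at a time in $(0,\Delta)$. Choose $t_1<1$ such that all ribbon points with $t\ge t_1$ lie in $G$. In the coordinates $(t,p)$ of the $i$th ribbon, put
$$\rho(t,p)=R-\frac1t-\omega(t)-\omega_i(p)+P_i(t,p).$$
Here $\omega\ge0$ is smooth, vanishes for $t\le t_1$, and tends to infinity as $t\to1$. The function $\omega_i\ge0$ is smooth and proper on $O_i$. The polynomial $P_i$ has degree at most $n-1$ and small coefficients.

The superlevel sets of $\rho:\Sigma\to\mathbb R$ are compact, and $\partial_t\rho>0$ for $t\le t_1$. For large $R$, we have $\rho>0$ on $\Sigma_0$.

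Since $\Sigma$ is transverse to $X$, the $n$-tuples of distinct points of $\Sigma$ on a common orbit are parametrized by a manifold of dimension $n-1$. By polynomial interpolation, the values of $\rho$ at $n$ distinct points can be varied independently through the $P_i$. By Sard's theorem, we can therefore choose the $P_i$ so that no segment contains $n$ points of $\{\rho=0\}$.

Successive meetings of an orbit with the compact set $\{\rho\ge-1\}$ are separated by a fixed positive time. Compactness now gives $\kappa\in(0,1)$ such that

$$\text{every segment meets }E:=\{-\kappa\le\rho\le0\}\text{ at most }n-1\text{ times.} \tag{2}$$

Let $Y=\chi(\rho)\partial_t$ on $\Sigma$, where $\chi:\mathbb R\to[0,1]$ is smooth, vanishes on $(-\infty,-\kappa]$, and equals $1$ on $[0,\infty)$. This field is horizontal and compactly supported, and moves points forward along leaves. Its time-one map takes $\{\rho\ge0\}$ into $\{t\ge t_1\}\subset G$.

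*Step 2: the closed-loop field.* The flow of $X$ gives coordinates $(y,s)$ near $\{\rho\ge-1\}$, with $y\in\Sigma$ and $X=\partial_s$. Extend $Y$ by keeping its control independent of $s$. Subtract a multiple of $X$ to obtain a horizontal field $\widetilde Y$ with $\widetilde Ys=0$. It equals $Y$ at $s=0$ and vanishes where $\rho(y)\le-\kappa$.

Choose $b\in C_c^\infty(0,1)$, nonnegative on $(0,\frac12)$ and nonpositive on $(\frac12,1)$, with integrals $1$ and $-1$ over these intervals. For small $\eta>0$, define

$$Z=X+\frac1\eta\,b\!\left(\frac s\eta\right)\widetilde Y \tag{3}$$

on the *slab* $\{\rho\ge-\kappa\}\times[0,\eta]$, and $Z=X$ elsewhere. The field $Z$ is smooth, horizontal and strictly inward on $\partial S$. It has no zero outside $G$, since $Zs=1$ in the slab.

A crossing of the slab takes time $\eta$. With $\theta=s/\eta$, it satisfies
$$\frac{dy}{d\theta}=b(\theta)\widetilde Y(y,\eta\theta).$$
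As $\eta\to0$, the crossing converges in $C^1$, uniformly in its entry point, to a trip along $Y$ for unit time followed by the reverse trip. Consequently:

- (a) each half of a crossing has length at most $L+o(1)$;
- (b) the exit point is within $o(1)$ of the entry point;
- (c) for small $\eta$, a crossing that enters through $\{\rho\ge0\}$ is in $G$ at its midpoint.

*Step 3: counting crossings.* We claim the following for all small $\eta$. Every $Z$-orbit starting in $K$, and not partway through a crossing, enters the slab through $\{\rho\ge0\}$ before time $\Delta$, after at most $n-1$ other crossings.

Otherwise, take $\eta_j\to0$ and violating initial states $x_j\to x\in K$. Successive entry times are separated by a positive constant independent of $j$, so the number of crossings in $[0,\Delta]$ is bounded. By (b), outside their crossings the orbits converge uniformly to the segment from $x$. That segment meets $\{\rho>0\}$ transversally at a time in $(0,\Delta)$, and hence so do the orbits for large $j$. If they had $n$ earlier entries through $E$, the limiting segment would meet $E$ at $n$ different times. This contradicts (2) and proves the claim.

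By (a) and (c), each orbit in the claim reaches $G$, at the midpoint of a crossing, after length at most

$$\varepsilon+(2n-1)L+o(1). \tag{4}$$

Now let $x\in S\setminus G$ lie partway through a crossing, with entry point $y$ and exit point $y'$. If $y'\in G$, length $2L+o(1)$ suffices. Otherwise $y'\in S\setminus G$, and (b) gives $y\in K$ for small $\eta$. If $x$ is in the first half of the crossing, apply (4) to $y$; the midpoint found there comes after $x$. If $x$ is in the second half, it reaches $y'$ after length at most $L+o(1)$, and (4) applies to $y'$.

Thus, for small $\eta$, every orbit reaches $G$ after length at most $2nL+2\varepsilon$.

*Step 4: input constraints.* Write $Z=g\,u_Z$. Choose a smooth $\varphi>0$ such that $\varphi|u_Z|_{\mathcal U}<1$ on $S$ and $\varphi|u_Z|_{\mathcal U}>1-\varepsilon$ on $S\setminus G$. Then $k=\varphi u_Z$ is smooth and admissible, and meets the deadline
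$$\frac{2n(T^*+3\varepsilon)+2\varepsilon}{1-\varepsilon}.$$
Letting $\varepsilon\to0$ completes the proof. ∎

**Remark 1.** Trajectories may leave $G$ after visiting it. Since (1) is driftless, switching the input off once the state is in $G$ keeps it there until the deadline. Some such switch is unavoidable in general: a smooth safe flow that places all of $S$ in a small ball at one common time would make $S$ contractible.

**Remark 2.** A continuous matched drift $g(x)d(x)$ with $|d|_{\mathcal U}\le\vartheta<1$ can be cancelled by the input $-d+(1-\vartheta)k$. This multiplies the deadline of the driftless system by $1/(1-\vartheta)$.

### 5.2 QP formulation

Let $\mathcal U=\{v\mid A_uv\le b_u\}$, where $A_u$ has no zero row. Fix $T_{ud}>0$ and $\mu>1$, and set $\alpha=\mu\pi/(2T_{ud})$. Let $z=(v,\delta_1,\delta_2)$, and let $H$ be diagonal and positive definite. The QP of [2], with a Lyapunov function $V$ in place of the function defining the goal, is

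$$
\begin{aligned}
\min_z\quad&\tfrac12z^THz+q_1\delta_1\\
\text{s.t.}\quad&A_uv\le b_u,\\
&L_gV\,v\le\delta_1V-\alpha V^{1+1/\mu}-\alpha V^{1-1/\mu},\\
&L_gh_S\,v\le-\delta_2h_S.
\end{aligned}\tag{5}
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\mathcal U$ a polytope, and let $T_{ud}>T_c$. In particular, any $T_{ud}>2nT^*$ is allowed. There is a smooth $V:S\to(0,\infty)$ such that, for all sufficiently large $q_1$:*

1. *the QP (5) is strictly feasible on $S\setminus G$, and its solution $z^\star$ is continuous there;*
2. *$\delta_1^\star<0$ on $S\setminus G$;*
3. *under $u=v^\star(x)$, every solution starting in $S\setminus G$ enters $G$ before time $T_{ud}$, and remains in $S$ until then.*

*Proof.* Choose $T_c<T_1<T_2<T_{ud}$. By Lemma 1, a smooth admissible $k$ with values in $\operatorname{int}\mathcal U$ meets the deadline $T_1$. Let $\phi_t$ be its flow. Choose a smooth $\psi\ge0$ that is positive exactly on $G$, and put
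$$I(t,x)=\int_0^t\psi(\phi_s(x))\,ds,\qquad W(x)=\frac{T_2}{T_1}\int_0^{T_1}e^{-RI(t,x)}\,dt.$$
Then $W$ is smooth, and $0<W<T_{ud}$ for every $R>0$. By compactness, $I(T_1,\cdot)$ has a positive lower bound. Differentiation along the flow gives
$$L_gW\,k=R\psi W-\frac{T_2}{T_1}\left(1-e^{-RI(T_1,x)}\right).$$
For large $R$, this is less than $-1$ on $S\setminus G$. Inverting the settling-time function of [23], define
$$V=\tan^\mu\!\left(\frac{\pi W}{2T_{ud}}\right),\qquad\text{so that}\qquad dV=\alpha\left(V^{1+1/\mu}+V^{1-1/\mu}\right)dW. \tag{6}$$

By compactness and admissibility of $k$, there are constants $c_1,c_2>0$ such that $(k(x),-c_1,c_2)$ is strictly feasible on $S\setminus G$. Its cost is at most $C-q_1c_1$, with $C$ independent of $x$ and $q_1$. For $q_1>C/c_1$, this cost is negative. Every point with $\delta_1\ge0$ has nonnegative cost, which proves item 2.

Extend $V$ and $k$ smoothly, so that strict feasibility holds near $S\setminus G$. The minimizers are unique and locally bounded. If $x_j\to x$, any limit of $z^\star(x_j)$ is feasible at $x$. It is also optimal, because strictly feasible points at $x$ are dense in the feasible set and remain feasible at nearby states. This proves item 1.

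Closed-loop solutions exist by Peano's theorem. Along each one, $\dot h_S\le-\delta_2^\star h_S$ with $\delta_2^\star$ bounded, so $h_S$ stays nonpositive. By (6) and item 2, $\dot W\le-1$ outside $G$. Since $0<W<T_{ud}$, item 3 follows. ∎

**A note on comparison to earlier work:** The sign of $\delta_1^\star$ is a hypothesis in [2, Theorem 2] and a conclusion here. The price is that $V$ must be designed. It is not required to vanish on $\partial G$, and this freedom is what avoids the obstructions to global stabilization.

## 6 Case Studies

The lower bounds below hold for every *continuous plan*. This is a family $x(t;x_0)$ of trajectories of (1), jointly continuous in $(t,x_0)$, with $x(0;x_0)=x_0$. Continuous plans include the closed loops of locally Lipschitz time-varying controllers, and of locally Lipschitz dynamic controllers with continuous initialization. By Lemma 1, a lower bound for continuous plans is also a lower bound for $T_c$.

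### 6.1 An arm with $n$ revolute joints

Let $S=\mathbb R^n/(2\pi\mathbb Z)^n$, with dynamics $\dot\theta=u$, input set $[-1,1]^n$, and goal $G=(-a,a)^n$, where $0<a<\pi$. Then $T^*=\pi-a$.

**Theorem 3.** *For $n\ge3$, this system has $T_c=2n(\pi-a)=2nT^*$. No continuous plan meets a smaller deadline.*

*Proof.* Lift a continuous plan with deadline $T$ to $\mathbb R^n$. For $j\in\mathbb Z^n$, let $A_j$ be the set of initial states whose trajectories visit $2\pi j+(-a,a)^n$ during $[0,T]$. These sets form an open cover of $\mathbb R^n$ with uniformly bounded diameters.

Lebesgue's covering theorem [24] states that, in a finite open cover of an $n$-cube in which no set meets two opposite faces, some point belongs to $n+1$ sets. Applied to a large cube, it gives a trajectory that visits $n+1$ different lifted goals. Each passage between two of them takes time at least $2\pi-2a$. Hence $T\ge2n(\pi-a)$. Theorem 1 and Lemma 2 give the reverse inequality for $T_c$. ∎

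**Remark 3.** The constant is also optimal for nonholonomic systems. Take any system on this torus satisfying Assumption 1, such as the unicycle when $n=3$. Let $d$ be its minimum time to $G$. For small $r>0$, every path between different lifted goals reaches $\{d=r\}$.

Multiply $g$ by a smooth function $\varphi\ge r$ that equals $r$ on $\{d\le r\}$ and is sufficiently large on $\{d\ge(1+\varepsilon)r\}$. The new system has $T^*\le1+2\varepsilon$. Along its trajectories, $d$ changes at rate at most $\varphi$, so each passage between lifted goals takes time at least $2$. The same proof gives $T_c\ge2n$.

### 6.2 Rigid-body attitude

Let $S=SO(3)$, with the body angular velocity as input and $\|u\|\le1$. Let $G$ consist of the rotations through angles less than $a$, where $0<a<\pi$. Again $T^*=\pi-a$.

**Theorem 4.** *This system has $T_c=6(\pi-a)=6T^*$. No continuous plan meets a smaller deadline.*

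*Proof.* Lift a continuous plan with deadline $T$ to the unit quaternions, so that $x(t;-x_0)=-x(t;x_0)$. The goal lifts to two antipodal caps, and travel between them takes time at least $2(\pi-a)$. Choose a continuous odd function $\psi$ that is positive on one cap, negative on the other, and zero elsewhere.

By the Borsuk–Ulam theorem, every continuous odd map $\mathbb S^3\to\mathbb R^3$ has a zero. Hence there is an $x_0$ with
$$\int_0^Tt^j\psi(x(t;x_0))\,dt=0,\qquad j=0,1,2.$$
The function $\psi(x(\cdot;x_0))$ is not identically zero, because the trajectory visits the goal. It changes sign at least three times, since otherwise some polynomial of degree at most two would have a positive integral against it. The trajectory therefore passes between the caps at least three times, and $T\ge6(\pi-a)$. Theorem 1 and Lemma 2 give equality for $T_c$. ∎

## 7 Conclusions

Under Assumptions 1 and 2, continuity of the feedback costs at most a factor $2n$ in the time needed to visit a goal from every safe state, and this factor is attained. Smooth static feedback meets every larger deadline. For polytopic input bounds, so does a fixed-time QP.

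The construction proves existence and gives no bound on the derivatives of the feedback. It does not cover general drift, or the case $n=2$, where paths cannot be separated by general position. For a fully actuated planar system, adding one angular controller state leaves $T^*$ unchanged and gives the factor $6$. Deadlines under bounded gains and under unmatched drift remain to be studied.

## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, P. Tabuada. Control barrier function based quadratic programs for safety critical systems. *IEEE Trans. Automat. Control* 62, 2017.

[2] K. Garg, E. Arabi, D. Panagou. Fixed-time control under spatiotemporal and input constraints: A quadratic program based approach. arXiv:1906.10091.

[3] R. W. Brockett. Asymptotic stability and feedback stabilization. In *Differential Geometric Control Theory*, Birkhäuser, 1983.

[4] S. P. Bhat, D. S. Bernstein. A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. *Systems Control Lett.* 39, 2000.

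[5] D. E. Koditschek, E. Rimon. Robot navigation functions on manifolds with boundary. *Adv. Appl. Math.* 11, 1990.

[6] M. F. Reis, A. P. Aguiar, P. Tabuada. Control barrier function-based quadratic programs introduce undesirable asymptotically stable equilibria. *IEEE Control Syst. Lett.* 5, 2021.

[7] J.-M. Coron. Global asymptotic stabilization for controllable systems without drift. *Math. Control Signals Systems* 5, 1992.

[8] F. Ancona, A. Bressan. Nearly time optimal stabilizing patchy feedbacks. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 24, 2007.

[9] L. Rifford. Stratified semiconcave control-Lyapunov functions and the stabilization problem. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 22, 2005.

[10] Y. Meng, Y. Li, M. Fitzsimmons, J. Liu. Smooth converse Lyapunov-barrier theorems for asymptotic stability with safety constraints and reach-avoid-stay specifications. *Automatica* 144, 2022.

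[11] D. Gadginmath, A. Allibhoy, F. Pasqualetti. Constricting tubes for prescribed-time safe control. arXiv:2603.17003.

[12] M. D. Kvalheim, D. E. Koditschek. Necessary conditions for feedback stabilization and safety. arXiv:2106.00215.

[13] M. de Sa, A. D. Ames. Topological obstructions to the existence of control barrier functions. arXiv:2603.18422.

[14] Z. Błaszczyk, J. Carrasquel. Topological complexity and efficiency of motion planning algorithms. arXiv:1607.00703.

[15] D. Recio-Mitter. Geodesic complexity of motion planning. arXiv:2002.07693.

[16] R. Rotman. The length of a shortest geodesic loop at a point. *J. Differential Geom.* 78, 2008.

[17] J.-M. Coron. Linearized control systems and applications to smooth stabilization. *SIAM J. Control Optim.* 32, 1994.

[18] R. Bowen, P. Walters. Expansive one-parameter flows. *J. Differential Equations* 12, 1972.

[19] F. W. Wilson. On the minimal sets of non-singular vector fields. *Ann. of Math.* 84, 1966.

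[20] E. Lindenstrauss. Lowering topological entropy. *J. Anal. Math.* 67, 1995.

[21] A. Agrachev, D. Barilari, L. Rizzi. Curvature: a variational approach. *Mem. Amer. Math. Soc.* 256, 2018. arXiv:1306.5318.

[22] A. Agrachev, D. Barilari, E. Paoli. Volume geodesic distortion and Ricci curvature for Hamiltonian dynamics. *Ann. Inst. Fourier* 69, 2019. arXiv:1602.08745.

[23] S. Parsegov, A. Polyakov, P. Shcherbakov. Nonlinear fixed-time control protocol for uniform allocation of agents on a segment. *IEEE Conf. Decision and Control*, 2012.

[24] W. Hurewicz, H. Wallman. *Dimension Theory*. Princeton University Press, 1941.

## Appendix A. Proof of Lemma 5

*Step 1: avoiding a line or a ray.* If $m\ge3$, let $\Lambda(x)$ be the line $\mathbb Ru_0(x)$. If $m=2$, let $\nu(x)$ be $u_0(x)$ rotated by $+\pi/2$, and let $\Lambda(x)$ be the ray $\{-c\,\nu(x)\mid c\ge0\}$. Where $u_0\ne0$, the complement of $\Lambda(x)$ is open, dense and connected.

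From an interior point where $u_0\ne0$, take a path to $G$ of length less than $T^*+\varepsilon/2$. We may stop it in $G$ before it meets a zero of $u_0$. Fix a small $\eta>0$. On successive intervals of a fine time grid, replace its control by a constant within $2\eta$ of the original value and at distance at least $\eta$ from $\Lambda$ at the current state. For a sufficiently fine grid, the control stays outside $\Lambda$ throughout each interval.

Smooth each jump by a very short transition in the complement of $\Lambda$. For small $\eta$, the resulting path still ends in $G$ and has length less than $T^*+\varepsilon/2$. If $m\ge3$, this proves the lemma with $X=X_0$. Corners between transverse paths can be smoothed in the same way for every $m$, since the transverse controls at a point form a connected open set.

*Step 2: trunks when $m=2$.* From each $x\in K'$, choose a short arc of an ample field that is transverse to $X_0$. If $x\in\partial S$, choose its direction close to $X_0(x)$, so that it points inward. By nonsingularity, all nearby points of $S$ are joined to the endpoint of this arc by transverse paths that share its second half. Call these paths *connectors*, and take their lengths less than $\varepsilon/4$. By compactness, every point of a neighborhood of $K'$ has a connector to a finite set $P$.

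By Step 1, join each point of $P$ to $G$ by a *trunk* of length less than $T^*+\varepsilon/2$, whose control starts at $\nu$ and avoids $\Lambda$. By Lemma 4, the trunks may be taken embedded and pairwise disjoint.

Let $\Gamma$ be the compact set of trunk points at which $\det[u_0,u]\le0$. It misses $P$. On $\Gamma$, the trunk control $u$ is not parallel to $\nu$: positive multiples of $\nu$ have positive determinant, and nonpositive multiples were excluded.

*Step 3: keeping connectors away from $\Gamma$.* Consider a connector starting outside $\Gamma$. Short initial and final subarcs miss $\Gamma$, and the final one is nonsingular. Since $\dim\Gamma\le1<n-1$, Lemma 4 moves the rest of the connector off $\Gamma$. Correct the endpoint on the final subarc. The same correction gives connectors from all nearby initial points, and these avoid a common neighborhood of $\Gamma$.

From points near a point of $K'\cap\Gamma$, first follow $g\nu$ for a short time. This leaves $\Gamma$, because $g\nu$ is not tangent to the trunk there. Then use a connector as above.

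By compactness of $K'$, there is one neighborhood $N$ of $\Gamma$, with closure in $\operatorname{int}S$, that these paths meet only along their initial $g\nu$-arcs.

*Step 4: modifying the field.* Choose a smooth cutoff $\chi\ge0$, supported in $N$ and equal to $1$ on $\Gamma$. Choose a smooth function $a$, supported in $N$, that equals $R\chi\det[\nu,u]$ along the trunks. Put $X=g(u_0+a\nu)$. It has the same zeros as $X_0$. For large $R$, along the trunks,
$$\det[u_0+a\nu,u]=\det[u_0,u]+R\chi\det[\nu,u]^2>0.$$
Arcs of $g\nu$ remain transverse because $\det[u_0+a\nu,\nu]=\|u_0\|^2$. The connectors remain transverse because they avoid $N$. Concatenating these paths and smoothing the corners proves the lemma. ∎

## Appendix B. Proof of Lemma 6

We first build short pieces of ribbon that contract almost to a point. We then join these points to $G$.

### B.1 Contracting a family of leaves

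Near an interior point of $K'\cap\operatorname{int}S$, choose an ample field $Y$ whose orbits are transverse to $X$. Choose coordinates $(t,q,s)\in\mathbb R\times\mathbb R^{n-2}\times\mathbb R$ such that $t$ and $q$ are first integrals of $X$, $s$ is a first integral of $Y$, and $Xs>0$, $Yt>0$. Rescale $Y$ so that $Yt=1$.

The horizontal directions have a frame consisting of $\partial_s$, $Y=\partial_t+F_0\cdot\partial_q$, and fields $F_j\cdot\partial_q$ for $1\le j\le m-2$. A curve parametrized by $t$ is therefore horizontal exactly when

$$q'=F(t,q,s,v):=F_0(t,q,s)+\sum_{j=1}^{m-2}v_jF_j(t,q,s) \tag{7}$$

for some $v(t)$. Regard both the height $s$ and $v$ as inputs.

Let $(t,\bar q(t),\sigma)$, $-\ell\le t\le3\ell$, be a short orbit of $Y$, with the origin of $t$ chosen freely. If $(\delta t,\delta q,\delta s)$ solves the linearization of (1) along it, direct differentiation shows that $\delta q-F_0\delta t$ solves the linearization of (7). Since $Y$ is ample, the linearization of (7) is thus controllable on every subinterval.

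Choose a smooth $\beta(t)\ge0$ that is positive exactly on $(\ell,2\ell)$. With $w$ ranging over a small closed ball in $\mathbb R^{m-1}$, define
$$\mathcal H(t,q,\lambda)=\min_w\left\{\lambda\cdot F\big(t,q,(\sigma,0)+\beta(t)w\big)+\tfrac12\|w\|^2\right\}.$$
For small $\lambda$, the minimizer is unique, smooth and $O(\|\lambda\|)$. The function $\mathcal H$ is smooth and concave in $\lambda$, and $\mathcal H(t,q,0)=0$. For $e\in[0,1]$ and $\|p\|\le r$, with $r$ small, solve

$$q'=\mathcal H_\lambda,\qquad\lambda'=-\mathcal H_q,\qquad q(3\ell)=\bar q(3\ell)+ep,\qquad\lambda(3\ell)=p. \tag{8}$$

Set $\Phi^e(t,p)=(t,q(t),\sigma+\beta w_1)$, where $w_1$ is the first component of the minimizer. The map is smooth in $(e,t,p)$. Its leaves are horizontal and lie within $Cr$ of the reference orbit in $C^1$. Their lengths are less than $\varepsilon$ if $\ell$, and then $r$, are small. For $t\notin(\ell,2\ell)$, they are orbits of $Y$ at height $\sigma$.

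*For small $r$ and every $e\in(0,1]$, the map $\Phi^e$ is an embedding transverse to $X$.* To see this, let $(\xi,\zeta)$ be the difference of two solutions of (8), with labels $p$ and $\tilde p$. Averaging the Hessian of $\mathcal H$ between them gives
$$\xi'=A\xi-P\zeta,\qquad\zeta'=-Q\xi-A^T\zeta,$$
where $A$ and $P$ are bounded, $P$ is positive semidefinite, and $Q=O(r)$. Suppose that $\xi(t_0)=0$. Gronwall's inequality gives
$$\sup_{[t_0,3\ell]}\|\xi\|^2\le C_1\int_{t_0}^{3\ell}\zeta^TP\zeta\,dt.$$
Integrating the derivative of $\xi\cdot\zeta$ yields
$$e\|p-\tilde p\|^2=-\int_{t_0}^{3\ell}\left(\zeta^TP\zeta+\xi^TQ\xi\right)dt\le-(1-C_2r)\int_{t_0}^{3\ell}\zeta^TP\zeta\,dt\le0.$$
Hence $p=\tilde p$. The same calculation for the variational equation shows that $\partial q(t_0)/\partial p$ is invertible. This proves the assertion, with $r$ independent of $e$.

For $|t|\le\ell$, linearizing (8) gives
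$$\frac{\partial q(t)}{\partial p}\bigg|_{p=0}=\mathcal R(t)(eI+\mathcal W).$$
Here $\mathcal R(t)$ is the transition matrix of the linearization of (7) from $3\ell$ to $t$. The matrix $\mathcal W$ is its controllability Gramian with weight $\beta^2$, which is positive definite. By the inverse function theorem, $\Phi^0$ is also a transverse embedding on $|t|\le\ell$. At each such $t$, its image of $\{\|p\|<r\}$ contains the $q$-ball of radius $cr$ about $\bar q(t)$. For fixed $\ell$, the constants $c,C>0$ are uniform over nearby reference orbits.

Call the family $\Phi^e$ a *funnel*. Its *body* is the image of $\Phi^0$. Its *mouth* is $\Phi^0((-\ell,\ell)\times\{\|p\|<r\})$, and its *tip* is the single point $\Phi^0(3\ell,\cdot)$.

### B.2 Packing the funnels

*There are finitely many funnels in the interior of $K'\cap\operatorname{int}S$, with disjoint bodies, such that every segment meets three different mouths at times in $(0,\Delta)$.*

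We begin with a local statement. Fix a chart point $(z,s_0)$, where $z=(0,q_0)$, and a compact neighborhood $B$ of $z$. There is a neighborhood $O_z$ of $z$ with the following property. For every $s_1$ near $s_0$, every neighborhood of the *plate* $B\times\{s_1\}$ contains finitely many funnels with disjoint bodies, such that each vertical line over $O_z$ meets three mouths.

To prove it, fix $\ell$ so that nearby reference orbits stay over $\operatorname{int}B$. Write $\bar q_{a,\sigma}$ for the orbit at height $\sigma$ with $\bar q(0)=a$. In a fixed small neighborhood of $q_0$, take a cubic lattice with covering radius $cr/4$. Color it periodically so that orbits of the same color and height remain more than $2Cr$ apart. The number $N$ of colors can be chosen independent of $r$.

Assign to each color its own three heights among $s_1+3Crj$, $1\le j\le3N$. Place a funnel about each resulting orbit. The bodies are disjoint, and they approach the plate as $r\to0$.

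Given $a'$ near $q_0$, let $a$ be a nearest lattice point and $\sigma$ one of its three heights. For $|t|\le\ell'$, with $\ell'$ small, Gronwall's inequality gives
$$\|\bar q_{a,\sigma}(t)-\bar q_{a',s_1}(t)\|\le2\|a-a'\|+C_3\ell'|\sigma-s_1|\le\left(\frac c2+9CC_3N\ell'\right)r.$$
Choose $\ell'<\ell$, independently of $r$, so that the right side is less than $cr$. The vertical line over $(t,\bar q_{a',s_1}(t))$ then meets three mouths. These base points cover a fixed neighborhood $O_z$, which proves the local statement.

By compactness, finitely many charts now suffice. Each has a compact set $Q$ of base points and an interval $I$ of heights. Every segment traverses some $\{z\}\times I$, $z\in Q$, during $(0,\Delta)$.

Treat the charts in turn. For $z\in Q$, choose $s_0\in I$ so that $(z,s_0)$ misses the plates from earlier charts. This is possible because those plates are transverse to $X$. Choose $B$ so small that the new plate misses them too. Extract a finite cover of $Q$ by the sets $O_z$, and change the heights slightly to make them distinct.

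All plates are now disjoint. Placing the funnels in disjoint neighborhoods of the plates proves the assertion.

### B.3 Joining the funnels to the goal

From the tip of funnel $i$, follow its field $Y$ briefly, and then follow a path from Lemma 5. Smoothing the corner gives a transverse path $\gamma_i$ to $G$ of length less than $T^*+2\varepsilon$. Call it a *tail*.

Choose $\tau>0$ so small that the following hold, also after small perturbations:

- every tail arc of duration at most $\tau$ is embedded and meets at most one body;
- the arcs $\gamma_i([0,\tau])$ are pairwise disjoint, and meet the bodies only at their initial points.

The second property is possible because a body has $t\le3\ell$ in its chart, while its tail starts into $t>3\ell$.

Later parts of the tails may puncture the bodies. We show that the punctured leaves can be discarded. Let $\mathcal Z\subset M^3$ consist of the triples obtained as follows: take an orbit of $X$ through three different mouths, and choose one point on each of the three $\Phi^0$-leaves through the crossing points. The crossings depend on $n-1$ parameters and the positions along the leaves on three more. Thus
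$$\dim\mathcal Z\le n+2<3(n-1).$$
Apply Lemma 4 with $j=3$. The tails become embedded and pairwise disjoint, and they avoid $\mathcal Z$ in the sense of that lemma.

Call a label $p$, $\|p\|<r$, of a funnel *free* if its $\Phi^0$-leaf misses all tail points with time at least $\tau$. Free labels form an open set. Every segment crosses a mouth at a free label during $(0,\Delta)$. Otherwise, its three crossings would give three tail points forming an element of $\mathcal Z$. These points lie on different bodies, so their times on any common tail differ by at least $\tau$. This contradicts Lemma 4.

By transversality and compactness of $K$, there are open sets $O_i$, with compact closures consisting of free labels, such that for all small $e$ every segment meets
$$\bigcup_i\Phi_i^e\big((-\ell,\ell)\times O_i\big)$$
at a time in $(0,\Delta)$.

It remains to thicken the tails. Since $\gamma_i$ is embedded and nowhere tangent to $X$, a partition of unity gives a function $s_i$ near $\gamma_i$ such that $s_i=0$ and $Xs_i>0$ on $\gamma_i$, and $s_i=s-\sigma$ near the tip. Extend $\dot\gamma_i$ to a horizontal field equal to $Y$ near the tip. Subtract a multiple of $X$ to make it tangent to $\{s_i=0\}$. This changes it neither on $\gamma_i$ nor near the tip.

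Continue each leaf $\Phi_i^e(\cdot,p)$, $p\in\overline O_i$, along this field for the duration of $\gamma_i$. As $e\to0$, the continuations converge to $\gamma_i$ in $C^1$. For small $e>0$, they form an embedded hypersurface transverse to $X$ and end in $G$. They join the funnel smoothly, because both parts follow $Y$ at height $\sigma$ near the tip.

Finally, the compact sets $\Phi_i^0([-\ell,3\ell]\times\overline O_i)$ and the tails are pairwise disjoint, except that each funnel meets its own tail at the tip. Near the tip, the two parts lie on opposite sides of $t=3\ell$. For small $e>0$, the joined hypersurfaces are therefore embedded and pairwise disjoint. Their leaves have length less than $T^*+3\varepsilon$. Rescaling the leaf parameter to $[0,1]$ gives the required ribbons. ∎
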